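# Exact Privacy of Compliance Queries over Random Unimodal Data: A Sharp Inequality for Successive Sample Means

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourced test for net neutrality violations compares a user's measurement with the mean of a sampled cluster of similar measurements. If the measurements are i.i.d. and unknown to the adversary, removing one of them changes only the number of terms in that mean. This raises the question of how much a sample mean can reveal about its sample size.**

**We prove that, for every unimodal distribution, no event is more than $(1+1/n)^2$ times as likely for the mean of $n+1$ observations as for the mean of $n$. No symmetry, smoothness or moment condition is needed, and the factor is optimal for every $n$.**

**In this random-data model, we deduce the exact privacy level of the test in the worst case over unimodal densities. A cluster of $N$ tuples, sampled once at rate $\beta$ and suppressed below a size $k$ with $2\le k\le\beta N$, achieves $\epsilon=-\ln(1-\beta)$ and $\delta=0$ for any number of queries. For a density with two modes, there may be no finite $\epsilon$.**

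***Index Terms*—Noiseless Privacy; Unimodality; Sample Mean; Network Neutrality**

## I. Introduction

Abba Legnazzi, Rottondi and Verticale [1] proposed a database that helps users detect discrimination by their ISP. The server groups throughput measurements into clusters, keeps each measurement with probability $\beta$, and discards the clusters left with fewer than $k$ entries. A user submits a value and learns whether it is close to the mean of the relevant cluster. No noise is added.

The privacy analysis in [1] treats the $N$ measurements of a cluster as draws from an unknown density. For one query it gives a positive $\delta$ and

$$\epsilon=\ln\big(N(1-\beta)+\mathcal K'\big), \tag{1}$$

and both parameters are multiplied by $Q$ for $Q$ queries. Let $\mu_n$ be the law of the mean of $n$ draws, and let $I$ be the interval tested by the query. By Fourier inversion, the constant of [1, Eq. (8)] is

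$$\mathcal K'=\frac{\beta}{N-1}\cdot\frac{\mu_N(I)}{\mu_{N-1}(I)}. \tag{2}$$

The analysis therefore depends on a basic question that [1] does not pose: *by what factor can one more observation increase the probability of an event concerning the sample mean?* Limit theorems do not answer it, because the density is unknown and the adversary may query far into the tails.

This paper makes three contributions: (1) the optimal factor, $(1+1/n)^2$, for the class of all unimodal distributions; (2) the exact worst-case $\epsilon$ over unimodal densities in the random-data model of [1], with $\delta=0$ and for every $Q\ge2$; (3) a proof that unimodality cannot be dropped. To our knowledge the inequality for sample means is new.

Section II reviews earlier work and Section III fixes the model. Section IV states the results, Section V compares them numerically with (1), and Section VI concludes. The proofs are in the appendices.

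## II. Related Work

Li, Qardaji and Su [2] showed that sampling, data independent generalization and suppression give $(\epsilon,\delta)$-differential privacy for $\epsilon\ge-\ln(1-\beta)$. Their guarantee holds for worst-case data. Since their mechanism publishes cluster sizes, it needs $\delta>0$. We work in the weaker model analyzed in [1], where only the mean is exposed, and obtain $\delta=0$.

Noiseless privacy [3] and statistical privacy [4] also rely on the randomness of the data, and [4] gives exact privacy curves for counting queries. Unlike [1], these definitions fix the value of the target record. When the adversary knows all the values, the exact mean of a subsample of continuous data is not private [5].

Proschan [6] proved that, for symmetric log-concave densities, $\mu_n(I)$ increases with $n$ on intervals centered at the mode. We bound how fast $\mu_n(E)$ can increase, for all Borel sets $E$ and all unimodal laws.

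The closeness of successive convolution powers has been studied by Zaitsev and coauthors; see [7]. Those estimates concern unnormalized sums and bound additive errors, such as the Kolmogorov distance, under conditions such as symmetry. Pure privacy requires a multiplicative bound on every event.

The leave-one-out form of our inequality is modeled on the entropy inequality of Artstein, Ball, Barthe and Naor [8]. Ours holds event by event and has a different proof.

## III. System Model

### A. Basic Mechanism

We adopt the model in the appendix of [1]. A cluster contains $N\ge3$ tuples whose outcomes are i.i.d. with density $f$, independently of the other clusters. The parameters $0<\beta<1$, $1\le k<N$ and $\sigma>0$ are public.

The cluster is sanitized once, by keeping each tuple independently with probability $\beta$. If fewer than $k$ tuples remain, the state of the cluster is $W=\bot$. Otherwise $W$ is the mean of the remaining outcomes. As in that appendix, all queries use this one mean; we do not model the exclusion of the querier's own ISP.

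A query $q\in\mathbb R$ is answered 1 if $W\neq\bot$ and $|W-q|>\sigma$. It is answered 0 otherwise.

### B. Data Model

A law is *unimodal about $x_0$* if its distribution function is convex on $(-\infty,x_0)$ and concave on $(x_0,\infty)$. An atom at $x_0$ is allowed. The class includes the Gaussian, uniform, exponential, lognormal, Pareto and Cauchy laws.

### C. Privacy Definition

Let $P$ and $P'$ be the laws of $W$ for clusters of $N$ and $N-1$ tuples. The corresponding sample sizes are $Y\sim\mathrm{Bin}(N,\beta)$ and $Z\sim\mathrm{Bin}(N-1,\beta)$.

We define $\epsilon_Q(f)$ as the least $\epsilon$ such that, for every adaptive strategy with $Q$ queries and every set $T$ of transcripts,

$$e^{-\epsilon}\Pr\nolimits_{N-1}[T]\le\Pr\nolimits_{N}[T]\le e^{\epsilon}\Pr\nolimits_{N-1}[T].$$

As in [1, Eq. (5)], the probabilities are taken over the sampling and over all the outcomes, including that of the removed tuple. The adversary may know $f$, but not the measured values. This notion protects the presence of a tuple in the cluster. It is weaker than worst-case differential privacy, which we do not claim.

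## IV. Privacy Evaluation

### A. Unimodal Case

**Theorem 1.** *Let $n\ge1$ and let $X_1,\dots,X_{n+1}$ be independent and unimodal about a common point. Let $M$ be their mean and $M_i$ their mean with $X_i$ left out. For every Borel set $E$,*

$$\Pr[M\in E]\le\frac{n+1}{n^2}\sum_{i=1}^{n+1}\Pr[M_i\in E]. \tag{3}$$

*In particular, for i.i.d. unimodal observations,*

$$\frac{\mu_{n+1}(E)}{(n+1)^2}\le\frac{\mu_n(E)}{n^2}. \tag{4}$$

*For every $n$ the constant in (4) is optimal, even among laws with a density.*

The proof is in Appendix A. By (4), the total variation distance between $\mu_n$ and $\mu_{n+1}$ is at most $1-n^2/(n+1)^2<2/n$ for every unimodal law. Moreover, the constant (2) satisfies $\mathcal K'\le\beta N^2/(N-1)^3$, uniformly in the query and in the unimodal density.

Applying (4) at all sample sizes together determines the privacy level. Define

$$\rho_-=\frac{\Pr[Y<k]}{\Pr[Z<k]},\qquad 
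\rho_+=\frac{\mathbb E[Y^2\mathbf 1_{Y\ge k}]}{\mathbb E[Z^2\mathbf 1_{Z\ge k}]},\qquad k'=\max\{k,2\}.$$

**Theorem 2.** *In the model of Section III, the following hold.*

*(a) For every unimodal density, $\rho_-P'\le P\le\rho_+P'$ as measures.*

*(b) For every density and every $Q\ge1$, we have $\epsilon_Q(f)\ge-\ln\rho_-$. For every $Q\ge2$,*

$$\sup_{f\ \mathrm{unimodal}}\epsilon_Q(f)=\max\{-\ln\rho_-,\ \ln\rho_+\}. \tag{5}$$

*(c) We have $\rho_-\ge1-\beta$ and $\rho_+\le N/(N-k')$. Hence, if $k'\le\beta N$, then $\epsilon_Q(f)\le-\ln(1-\beta)$ for every unimodal $f$ and every $Q$.*

The proof is in Appendix B. Part (a) concerns $W$ itself, so the guarantee survives even if the adversary learns the exact mean.

For fixed $\beta$ and $k$, the proof also gives $\rho_+\le1+2/N+O(N^{-2})$ and $\rho_-\to1-\beta$ as $N\to\infty$. In all sufficiently large clusters, therefore, $\epsilon_Q(f)=-\ln\rho_-$ for every unimodal $f$ and every $Q\ge1$. The privacy level is then set by the suppression step alone.

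### B. Gaussian Model

In [1] the Gaussian case is estimated by simulation. For Gaussian data, the explicit density of $\mu_j$ shows that $\mu_j(E)/\sqrt j$ is nonincreasing in $j$. The proof of Theorem 2(a), with $\sqrt j$ in place of $j^2$, then gives for all $Q\ge1$

$$-\ln\rho_-\le\epsilon_Q(f)\le\max\left\{-\ln\rho_-,\ \ln\frac{\mathbb E[\sqrt Y\,\mathbf 1_{Y\ge k}]}{\mathbb E[\sqrt Z\,\mathbf 1_{Z\ge k}]}\right\}.$$

### C. Beyond Unimodality

Two modes suffice to destroy the guarantee. In addition, (4) characterizes unimodality once mixing with an atom is allowed.

**Proposition 3.** *(a) For all $N,\beta,k,\sigma$ as in Section III, there is a density $f$, uniform on a union of two intervals, with $\epsilon_2(f)=\infty$.*

*(b) Let $f$ be a density that is continuous on $\mathbb R\setminus\{0\}$. Then $f$ is unimodal about 0 if and only if every mixture $(1-\theta)\delta_0+\theta f$, $0<\theta<1$, satisfies (4) for all $n$ and $E$. Here $\delta_0$ is the point mass at 0.*

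The proof is in Appendix C.

## V. Numerical Assessment

The experiments in [1] recommend $k$ near 30 and $\beta$ between 1% and 10%. For these values, Table I compares (1), with the nonnegative term $\mathcal K'$ omitted, against the bound $\max\{-\ln(1-\beta),\ln(N/(N-k))\}$ from Theorem 2, rounded up.

**TABLE I. Bounds on $\epsilon$ for $k=30$**

| $N$ | $\beta$ | Bound (1): one query, $\delta>0$ | Theorem 2: unimodal $f$, any $Q$, $\delta=0$ |
|---|---|---|---|
| 100 | 1% | 4.60 | 0.357 |
| 100 | 10% | 4.50 | 0.357 |
| 1,000 | 1% | 6.90 | 0.031 |
| 1,000 | 10% | 6.80 | 0.106 |
| 10,000 | 1% | 9.20 | 0.011 |
| 10,000 | 10% | 9.10 | 0.106 |

Bound (1) worsens as the cluster grows, whereas the new bound decreases to $-\ln(1-\beta)$. Only the analysis has changed, so there is no cost in precision or recall.

## VI. Conclusion

For i.i.d. unimodal data, the law of the sample mean divided by $n^2$ is nonincreasing in $n$. This sharp inequality determines the worst-case privacy of compliance queries over unimodal densities in the random-data model of [1]. The resulting guarantee has $\delta=0$ and does not degrade with the number of queries. Adversaries who know some measured values, or who can query the means of several overlapping sets of tuples, lie outside this model.

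## Appendix A: Proof of Theorem 1

We use two classical results.

- *Khinchine's theorem* [9, Ch. 1]: a law is unimodal about 0 if and only if it is the law of $U\Xi$, where $U$ is uniform on $[0,1]$ and independent of $\Xi$.
- *Prékopa's theorem* [10]: marginals of log-concave functions are log-concave. In particular, convolution preserves log-concavity.

### Reduction to uniform variables

Put $m=n+1$ and translate the mode to 0. Inequality (3) is an inequality between measures, so it is preserved by mixtures and weak limits. By Khinchine's theorem we may therefore assume that $X_i=z_iU_i$, with constants $z_i\ne0$ and independent $U_i$ uniform on $[0,1]$.

Let $h$ be the density of $\sum_jX_j$ and $h_i$ that of $\sum_{j\ne i}X_j$. We must show that

$$n\,h(mx)\le\sum_{i=1}^m h_i(nx)\quad\text{for almost all }x. \tag{6}$$

Suppose first that $n=1$. The supports of $X_1$ and $X_2$ both contain 0, so their union is an interval. If $h(2x)>0$, then $x$ is a midpoint of two points of this interval, and so lies in one of the two supports. Since $h\le\min_i1/|z_i|$, inequality (6) follows.

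From now on $n\ge2$. Put $a_i=|z_i|/2$ and $A=\sum_ia_i$, and let $V_i$ be independent and uniform on $[-a_i,a_i]$. Let $\phi$ and $\phi_i$ be the densities of $\sum_jV_j$ and $\sum_{j\ne i}V_j$. They are even, continuous, piecewise polynomial and log-concave. The functions $G=-\phi'$ and $G_i=-\phi_i'$ are odd, and nonnegative on $(0,\infty)$.

Since $\phi(s)$ is the average of $\phi_i$ over $[s-a_i,s+a_i]$, we have

$$G(s)=\frac{\phi_i(s-a_i)-\phi_i(s+a_i)}{2a_i}. \tag{7}$$

In particular $G$ is continuous. Because $G_i$ is odd, for $s>0$ this becomes

$$G(s)=\frac1{2a_i}\int_{|s-a_i|}^{s+a_i}G_i(u)\,du. \tag{8}$$

**Lemma 1.** *The functions $G$ and $G_i$ are log-concave on $(0,\infty)$. Moreover, $G$ is nondecreasing on $(0,\max_ia_i]$.*

The first assertion is an instance of the log-concavity of asymptotic multiplicities [11], for the group $SU(2)$. We give a direct proof.

*Proof.* For a sum of two uniform variables, the negative derivative of the density on $(0,\infty)$ is a multiple of the indicator of an interval. Adding a further variable acts as in (8). The set $\{(s,u):|s-a|<u<s+a\}$ is convex, so Prékopa's theorem gives log-concavity by induction. For $s\le a_i$, the range of integration in (8) grows with $s$, which proves the second assertion. ∎

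**Lemma 2.** *For signs $\eta_i\in\{\pm1\}$ and $c=\sum_i\eta_ia_i$,*

$$\sum_i\phi_i(s+\eta_ia_i)=n\phi(s)+(s-c)G(s). \tag{9}$$

*Proof.* Given $\sum_jV_j=s$, the conditional means of the $V_i$ add up to $s$. Hence

$$s\phi(s)=\sum_i\frac1{2a_i}\int_{-a_i}^{a_i}v\,\phi_i(s-v)\,dv.$$

Differentiating in $s$ and integrating by parts gives

$$\phi(s)-sG(s)=m\phi(s)-\sum_i\frac{\phi_i(s-a_i)+\phi_i(s+a_i)}2 .$$

By (7), $\phi_i(s+\eta_ia_i)$ equals the $i$-th term of the last sum minus $\eta_ia_iG(s)$. Summing over $i$ gives (9). ∎

Take $\eta_i=\operatorname{sign}z_i$ and $s=nx-c$. Then $h(mx)=\phi(s+x)$ and $h_i(nx)=\phi_i(s+\eta_ia_i)$. Also $s-c=2s-nx$ and $|c|\le A$. By (9), inequality (6) follows from the next lemma, which bounds how far $\phi$ can rise above its tangent.

**Lemma 3.** *For all but finitely many $s$, and all $x$ with $(s-A)/n\le x\le(s+A)/n$,*

$$D(x):=\phi(s+x)-\phi(s)+xG(s)\le\frac{2s}{n}\,G(s). \tag{10}$$

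### Proof of Lemma 3

The statement is invariant under $(s,x)\mapsto(-s,-x)$, so let $s>0$. We exclude the finitely many $s$ for which $s$ is a breakpoint of $\phi$, or $s\pm a_i$ is a breakpoint of some $\phi_i$. Note that

$$D(x)=\int_s^{s+x}\big(G(s)-G(u)\big)\,du .$$

For $|t|<A$, the conditional density of $V_i$ given $\sum_jV_j=t$ is proportional to $\phi_i(t-v)$ on $[-a_i,a_i]$. We write $v_i(t)$ for its mean, so that $\sum_iv_i(t)=t$.

There are three cases.

***Case 1. $G(s)=0$.*** If $s\ge A$, then $x\ge0$ and every term of (10) vanishes. Otherwise $s$ maximizes the log-concave function $\phi$, so $D(x)\le0$.

***Case 2. $G(s)>0$ and $x\ge0$.*** If $G(s+x)\ge G(s)$, then $G\ge G(s)$ on $[s,s+x]$ by Lemma 1, and $D(x)\le0$. Otherwise Lemma 1 gives $G(u)<G(s)$ for all $u\ge s+x$, so $D$ increases beyond $x$. We may therefore assume that

$$x=\frac{s+A}n,\qquad t:=s+x,\qquad g:=G(t)<G(s).$$

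Then $mx=t+A$, and Lemma 1 forces $t>\max_ia_i$. By (9) with all signs positive, (10) is equivalent to

$$\sum_i\phi_i(s+a_i)\ge n\phi(t). \tag{11}$$

This is trivial if $t\ge A$, so let $t<A$. We claim that, for every $i$,

$$\phi_i(s+a_i)\ge\phi_i(t-a_i)+g\,\big(x-2a_i-2v_i(t)\big). \tag{12}$$

By (9) with all signs negative, the right sides of (12) add up to

$$n\phi(t)+(t+A)g+g\,(mx-2A-2t)=n\phi(t).$$

Thus (12) implies (11).

To prove (12), write $a=a_i$ and $p(v)=\phi_i(t-v)$. On $[-a,a]$ the function $p$ is log-concave, and it is nondecreasing because $t>a$. By (7), $p(a)-p(-a)=2ag$.

*Suppose $x\le2a$.* Put $y=x-a\in[-a,a]$, so that $p(y)=\phi_i(s+a)$. Let $F$ be the distribution function of the density proportional to $p$ on $[-a,a]$. The ratio $p'/p$ is nonincreasing where $p>0$. Its $p$-weighted average over $[y,a]$ is therefore at most its $p$-weighted average over $[-a,a]$, which gives

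$$p(a)-p(y)\le2ag\,(1-F(y)).$$

Since $F$ is convex on $[-a,a]$, it lies below its chords on $[-a,y]$ and $[y,a]$. Hence

$$v_i(t)=a-\int_{-a}^aF\ \ge\ \frac x2-aF(y).$$

Together these give $p(a)-p(y)\le g\,(2a+2v_i(t)-x)$, which is (12).

*Suppose $x>2a$.* Both $G(s)$ and $G(t)$ are at least $g$. By (8), $G_i\ge g$ at some point of $(|s-a|,s+a)$ and at some point of $(t-a,t+a)$. By Lemma 1, $G_i\ge g$ on the whole interval $[s+a,t-a]$. Therefore

$$\phi_i(s+a)-\phi_i(t-a)=\int_{s+a}^{t-a}G_i\ \ge\ g\,(x-2a).$$

Since $p$ is nondecreasing, $v_i(t)\ge0$, and (12) follows.

***Case 3. $G(s)>0$ and $x<0$.*** Put

$$r=\frac sA<1,\qquad\xi=\frac{A-s}n\ge|x|,\qquad\kappa=-\frac{G'(s)}{G(s)}.$$

By Lemma 1, $G(s-y)\le G(s)e^{\kappa y}$ for $0\le y<s$. The same bound holds for $y\ge s$, since then $G(s-y)\le0$. Hence

$$D(x)\le G(s)\int_0^{|x|}(e^{\kappa y}-1)\,dy.$$

If $\kappa\le0$, we are done. Let $\kappa>0$. Then $s>\max_ia_i$ by Lemma 1, so $r>1/m$. Extending the integral to $[0,\xi]$, we see that it suffices to prove

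$$\frac{e^{\kappa\xi}-1}{\kappa\xi}\le\frac{1+r}{1-r}. \tag{13}$$

The left side is increasing in $\kappa\xi$.

*Suppose $r\ge1/3$.* Log-concavity of $\phi$ gives $\kappa\le G(s)/\phi(s)$. The left side of (9) is nonnegative, so taking $c=A$ gives $G(s)/\phi(s)\le1/\xi$. Thus $\kappa\xi\le1$, and (13) follows from $e-1<2$.

*Suppose $r<1/3$.* Then $m\ge4$, so $m/n\le4/3$. Fix $i$, and write $a=a_i$ and $p(v)=\phi_i(s-v)$. Again $p$ is log-concave and nondecreasing on $[-a,a]$. Equation (7) and its derivative give

$$p'(a)-p'(-a)=\kappa\,\big(p(a)-p(-a)\big),\qquad p(a)-p(-a)>0.$$

Let $\lambda=p'(a)/p(a)$. We have $p'(-a)\ge\lambda p(-a)$, by log-concavity if $p(-a)>0$ and by monotonicity otherwise. It follows that $\kappa\le\lambda$. Since $p'\ge\lambda p$ on $[-a,a]$, the function $p(v)e^{-\kappa v}$ is nondecreasing there.

Consequently $v_i(s)$ is at least the mean of the density proportional to $e^{\kappa v}$ on $[-a,a]$. That mean is $aL(\kappa a)$, where $L(y)=\coth y-1/y$. The function $yL(y)$ is convex, because its second derivative is $2(y\coth y-1)/\sinh^2y\ge0$. Jensen's inequality gives

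$$s=\sum_iv_i(s)\ge\sum_ia_iL(\kappa a_i)\ge A\,L(y_0),\qquad y_0=\frac{\kappa A}m.$$

So $L(y_0)\le r$.

The function $L(y)/y=\sum_{j\ge1}2/(y^2+\pi^2j^2)$ is decreasing, so $L'\le L/y$. Combined with the identity $L'=1-L^2-2L/y$, this gives $y\le3L(y)/(1-L(y)^2)$. Hence $y_0\le3r/(1-r^2)$, and

$$\kappa\xi=\frac mn\,(1-r)\,y_0\le\frac{4r}{1+r}=:u<1.$$

Finally, since $(j+1)!\ge2^j$,

$$\frac{e^u-1}{u}=\sum_{j\ge0}\frac{u^j}{(j+1)!}\le\frac1{1-u/2}=\frac{1+r}{1-r}.$$

This proves (13), and with it Lemma 3 and inequalities (3) and (4). ∎

### Optimality

Fix $N\ge2$ and $\sigma>0$, and let $E_0=[\sigma,3\sigma]$. Consider the law that equals 0 with probability $1-\theta$ and is uniform on $[0,3\sigma N]$ with probability $\theta$. As $\theta\to0$, the leading contribution to $\mu_j(E_0)$ comes from samples with exactly one nonzero value, which must lie in $jE_0$. Thus

$$\mu_j(E_0)=\frac{2\theta}{3N}\,j^2+O(\theta^2),\qquad1\le j\le N. \tag{14}$$

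Replacing the atom by the uniform law on $[0,\tau]$ gives a unimodal density. The probabilities $\mu_j(E_0)$ converge to those in (14) as $\tau\to0$, because the limiting laws have no atom at $\sigma$ or $3\sigma$. Taking $N=n+1$ shows that (4) is optimal. ∎

## Appendix B: Proof of Theorem 2

Let $b_j=\Pr[Y=j]$ and $b'_j=\Pr[Z=j]$. The ratio

$$b_j/b_j'=\frac{N(1-\beta)}{N-j}$$

increases from $1-\beta$ at $j=0$ to $+\infty$ at $j=N$. Since $Y$ stochastically dominates $Z$, we have $\rho_-\le1\le\rho_+$.

***Part (a).*** We have $P(\bot)=\rho_-P'(\bot)$. For $E\subseteq\mathbb R$,

$$P(E)=\sum_{j=k}^Nb_j\mu_j(E),\qquad P'(E)=\sum_{j=k}^Nb'_j\mu_j(E).$$

The number $\rho_-$ is a weighted average of the ratios $b_j/b_j'$ with $j<k$. So $b_j\ge\rho_-b_j'$ for $j\ge k$, which gives the lower bound.

For the upper bound, put $d_j=j^2(b_j-\rho_+b_j')$ and $\gamma_j=\mu_j(E)/j^2$ for $k\le j\le N$. The $d_j$ sum to zero, and there is an index $j_0$ with $d_j\le0$ for $j<j_0$ and $d_j\ge0$ for $j\ge j_0$. By Theorem 1, $\gamma_j$ is nonincreasing. Therefore

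$$P(E)-\rho_+P'(E)=\sum_jd_j(\gamma_j-\gamma_{j_0})\le0.$$

***Part (b).*** A transcript is a randomized function of $W$. So (a) bounds $\epsilon_Q(f)$ by the right side of (5) for every $Q$.

For any $f$, as $q\to\infty$ the probabilities of the answer 0 tend to $P(\bot)$ and $P'(\bot)$. Hence $\epsilon_1(f)\ge-\ln\rho_-$.

When the outcomes are nonnegative, the event $W\in E_0$ is the event that the query $2\sigma$ is answered 0 and the query $-2\sigma$ is answered 1. By (14), there are unimodal densities on $[0,\infty)$ for which $P(E_0)/P'(E_0)$ is arbitrarily close to $\rho_+$. This proves (5).

***Part (c).*** As a weighted average, $\rho_-$ lies between $1-\beta$ and $N(1-\beta)/(N-k+1)$.

The sequence $1-1/j$ is increasing, so the sign pattern of the $d_j$ gives $\sum_jd_j(1-1/j)\ge0$. Writing $B_l\sim\mathrm{Bin}(l,\beta)$, we obtain

$$\rho_+\le\frac{\mathbb E[Y(Y-1)\mathbf 1_{Y\ge k}]}{\mathbb E[Z(Z-1)\mathbf 1_{Z\ge k}]}
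=\frac N{N-2}\cdot\frac{\Pr[B_{N-2}\ge k'-2]}{\Pr[B_{N-3}\ge k'-2]}.$$

Suppose that $N-2$ trials contain at least $k'-2$ successes. After a uniformly chosen trial is deleted, this remains true with probability at least $1-(k'-2)/(N-2)$. The last fraction is therefore at most $(N-2)/(N-k')$, so $\rho_+\le N/(N-k')$. This is at most $1/(1-\beta)$ when $k'\le\beta N$.

For fixed $\beta$ and $k$, the same fraction tends to 1 exponentially fast in $N$, which gives the estimate $\rho_+\le1+2/N+O(N^{-2})$ of Section IV-A. ∎

## Appendix C: Proof of Proposition 3

***Part (a).*** Let $\Lambda=3\sigma N^2$, and let $f$ be uniform on $[0,\sigma]\cup[\Lambda,\Lambda+\sigma]$. A mean of $j$ outcomes lies in $\Lambda i/j+[0,\sigma]$ for some integer $i$. For $j<N$ we have $|\Lambda i/j-\Lambda/N|>3\sigma$. So the interval $I=[\Lambda/N-\sigma,\Lambda/N+\sigma]$ has $P'(I)=0$.

On the other hand $P(I)>0$, because all $N$ tuples may be kept with exactly one outcome in the upper interval. The queries $\Lambda/N$ and $-2\sigma$ detect the event $W\in I$.

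***Part (b).*** If $f$ is unimodal about 0, so are the mixtures, and Theorem 1 applies.

Conversely, let $0\notin E$. As $\theta\to0$, the mixture satisfies

$$\mu_n(E)=\theta n^2\int_Ef(nx)\,dx+O(\theta^2).$$

By (4) and continuity, $f((n+1)x)\le f(nx)$ for all $x\ne0$ and all $n$. Hence $f(\lambda x)\le f(x)$ for every rational $\lambda\ge1$, and by continuity for every real $\lambda\ge1$. So $f$ is unimodal about 0. ∎
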